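\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}

\title{Eikonal depth: comparison by two cones\\ and sharp isometric robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eikonal depth of a point is the least density-weighted length of a path that escapes from it. Molina-Fructuoso and Murray introduced this depth together with a comparison principle on $\R^d$ and a robustness estimate for approximate isometries. We give a short proof of the comparison principle, which tests against two explicit cones near a single maximum point. It needs no doubling of variables, subsequences, mollification or truncation, and it covers bounded and unbounded domains at once. We also show that the robustness estimate is false as printed in every dimension $d\ge2$, and we prove in a few lines the optimal estimate under the same hypotheses. For the normalized depth the loss is bounded independently of the dimension.
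\end{abstract}

\section{Introduction}

A statistical depth ranks points by how central they are in a distribution, as quantiles do on the line. The \emph{eikonal depth} $D_{eik}(x,\rho)$ of Molina-Fructuoso and Murray \cite{MM} does so by asking how much of the density $\rho$ a path from $x$ must cross in order to escape. It can have several local maxima, and it can be computed from the equation $|\nabla u|=\phi(\rho)$, where $\phi$ is a chosen weight.

No statement in \cite{MM} is labelled a theorem, and two results have a claim to be the main one. The first is the comparison principle on $\R^d$ \cite[Propositions 1.5 and A.1]{MM}, which ensures that the equation determines the depth and which has the one long proof in that paper. The second, singled out in its abstract, is isometric robustness \cite[Proposition 2.15]{MM}. It asserts that if $\Phi$ is an invertible $C^1$ map with $\|D\Phi-I\|_\infty\le\e$, then the push-forward density $\Phi_\sharp\rho$ satisfies
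\begin{equation}\label{eq:printed}
(1-\e)D_{eik}(x,\rho)\le D_{eik}(\Phi(x),\Phi_\sharp\rho)\le(1+\e)D_{eik}(x,\rho).
\end{equation}

We treat both results, starting from the definitions. Our simplification concerns the comparison principle. The usual proof maximizes a penalized function of two points and follows the maximizers as the penalty grows. We work near one maximum point of a difference of two functions, and apply each viscosity inequality to an explicit radial function. This step is local, so an unbounded domain costs nothing extra. The statement needs a hypothesis at the zeros of $\rho$, which is implicit in the proof in \cite{MM}; we use the weakest possible one.

We do not prove \eqref{eq:printed} as printed, because it is false: its proof omits the Jacobian of $\Phi$. We find the best constants for every $\phi$, $d$ and $\e\in(0,1)$, and recover the printed ones for volume preserving maps. Here the method is the change of variables of \cite{MM}, and our contribution is the correction and its sharpness.

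Section \ref{sec:model} gives the definitions and states the comparison principle. Section \ref{sec:one} looks at the line, and Section \ref{sec:lit} discusses earlier proofs. Comparison is proved in Section \ref{sec:comp} and robustness in Section \ref{sec:robust}.

\subsection{The model: eikonal depth}\label{sec:model}

Let $\Omega$ be either $\R^d$ or a bounded open subset of it. Let $\rho$ be a probability density which has support $\overline\Omega$ and is continuous on $\overline\Omega$. As in \cite{MM}, this includes uniform densities. The weight $\phi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, with $\phi(0)=0$. We write $x\to\partial\Omega$ when $x$ leaves every compact subset of $\Omega$; for $\Omega=\R^d$ this means $|x|\to\infty$. Open balls are denoted by $B_r(y)$, and $B_r=B_r(0)$.

\begin{definition}[\cite{MM}]\label{def:depth}
For $x\in\Omega$, let $\mathcal U_x$ consist of the locally Lipschitz curves in $\overline\Omega$ that start at $x$ and either tend to infinity (if $\Omega=\R^d$) or end on $\partial\Omega$ (if $\Omega$ is bounded). The eikonal depth is
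\[
D_{eik}(x,\rho):=\inf_{\gamma\in\mathcal U_x}\int\phi(\rho(\gamma(t)))\,|\dot\gamma(t)|\,dt,
\]
extended by zero outside $\Omega$. It is called \emph{unnormalized} if $\phi(s)=s$ and \emph{normalized} if $\phi(s)=s^{1/d}$.
\end{definition}

Allowing all curves of locally finite length gives the same infimum, since they can be parametrized by arc length. The associated differential equation is understood in the sense of Crandall and Lions \cite{CL}.

\begin{definition}
Let $f\ge0$ be continuous on $\Omega$. An upper semicontinuous $u:\Omega\to\R$ is a \emph{subsolution}, written $|\nabla u|\le f$, if $|\nabla\varphi(x)|\le f(x)$ whenever $\varphi$ is smooth near $x$ and $u-\varphi$ has a local maximum at $x$. A lower semicontinuous $v:\Omega\to\R$ is a \emph{supersolution}, written $|\nabla v|\ge f$, if $|\nabla\varphi(x)|\ge f(x)$ whenever $\varphi$ is smooth near $x$ and $v-\varphi$ has a local minimum at $x$. A \emph{viscosity solution} has both properties.
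\end{definition}

\begin{proposition}[Comparison]\label{prop:comp}
Let $f\ge0$ be continuous, and let $|\nabla u|\le f$ and $|\nabla v|\ge f$ in $\Omega$. Suppose that $v$ is bounded below, that $\limsup_{x\to\partial\Omega}(u-v)\le0$, and that $u\le v$ at any zeros of $f$. Then $u\le v$ in $\Omega$.
\end{proposition}

The zero boundary condition of \cite{MM} gives $\limsup u\le0\le\liminf v$ as $x\to\partial\Omega$. This implies the boundary hypothesis above and, by semicontinuity, the lower bound on $v$. Taking $f=\rho>0$ therefore yields Propositions 1.4, 1.5 and A.1 of \cite{MM} together. No integrability of $f$ is required, and $\inf f$ may be zero.

\subsection{One dimensional case}\label{sec:one}

On the line, the unnormalized depth is the quantile depth $\min\{\int_{-\infty}^x\rho,\int_x^\infty\rho\}$. An increasing diffeomorphism $\Phi$ preserves it exactly, because lengths are multiplied by $\Phi'$ while the density is divided by $\Phi'$. Thus the Jacobian has an effect of the same order as the change of length. In higher dimensions the two no longer cancel.

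The line also shows why the zeros of the density must be mentioned in Proposition \ref{prop:comp}.

\begin{example}\label{ex:zero}
The probability density $\rho(x)=|x|e^{-x^2}$ is continuous and has support $\R$. The functions $u=\frac12e^{-x^2}$ and $v=-u$ are smooth and bounded, vanish at infinity, and satisfy $|u'|=|v'|=\rho$. Yet $u>v$ everywhere.
\end{example}

Hence full support, the hypothesis stated in \cite[Proposition A.1]{MM}, is not enough. The proof there uses $\rho>0$. The condition $u\le v$ on $\{f=0\}$ is weaker, and is clearly necessary for the conclusion.

\subsection{Related literature}\label{sec:lit}

Comparison for the eikonal equation is classical, and we know of three ways to prove it. The standard one doubles the variables \cite{CL}. Ishii \cite{Ishii} combined this with a perturbation that makes one of the two inequalities strict; we borrow that device when we multiply $v$ by a constant $\lambda>1$. A concise version for bounded domains is \cite[Theorem 3.4]{LZ}. There one maximizes a penalized function on $\overline\Omega\times\overline\Omega$, shows that the two coordinates of the maximizer approach each other, extracts a convergent subsequence, checks that its limit is interior, and passes to the limit in the viscosity inequalities. The appendix of \cite{MM} follows this route. It must also keep the maximizers from escaping to infinity, and it truncates $u$ in a second step.

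A second way uses convexity. One shows that the subsolution is locally Lipschitz, applies Rademacher's theorem, and mollifies to obtain a test function for the supersolution. See \cite[Chapter II]{BCD} for these tools.

The third way is the closest to ours. It uses the Monge solutions of Newcomb and Su \cite{NS}, which Liu, Shanmugalingam and Zhou \cite{LSZ} define in length spaces by prescribing the rate of steepest descent. Comparison for that notion is \cite[Theorem 4.2]{LSZ}. To transfer it to viscosity solutions one needs the equivalence results \cite[Propositions 4.5--4.7]{LSZ}, in which the supersolution is assumed locally Lipschitz. The idea of comparing rates of descent at a maximum point comes from this line of work, and it has a counterpart on graphs in \cite[Proposition 2.3]{CE}. Bounding a subsolution by a cone is also standard, being the usual proof of its Lipschitz continuity. Our observation is that in $\R^d$ the whole route reduces to two explicit tests that meet on one sphere. No second notion of solution is introduced, and semicontinuity suffices.

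The role of the zeros of $f$ in uniqueness is well known; see \cite{CS} and \cite[Theorem 5.2]{Meng}. We are not aware of an earlier correction of \eqref{eq:printed}. All references to \cite{MM} are to the arXiv version of January 2022.

\section{Properties of eikonal depth}

\subsection{Comparison}\label{sec:comp}

Two smooth functions have the same gradient at a maximum point of their difference. The next proposition is the part of this fact that we need for viscosity solutions.

\begin{proposition}\label{prop:touch}
Let $f,g\ge0$ be continuous, and let $|\nabla u|\le g$ and $|\nabla v|\ge f$ in $\Omega$. If $u-v$ has a local maximum at $z\in\Omega$, then $f(z)\le g(z)$.
\end{proposition}

\begin{proof}
Suppose that $g(z)<b<f(z)$. Replace $u$ and $v$ by $u(z+Rx)/(bR)$ and $v(z+Rx)/(bR)$ with $R$ small. We may then assume, for some $r\in(0,1)$, that
\[
g<(1-r)^2,\qquad f>1,\qquad u-v\le u(0)-v(0)\qquad\text{on }B_2.
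\]
Fix $y$ with $|y|=r$. The function
\[
x\mapsto u(x)-(1-r)^2\,\frac{|x-y|}{1-|x-y|}
\]
tends to $-\infty$ at the boundary of $B_1(y)$, so it has a maximum in that ball. Away from $y$ the subtracted term is smooth with slope at least $(1-r)^2>g$, so the maximum is at $y$. Comparing with $x=0$ gives
\[
v(0)-v(y)\le u(0)-u(y)\le r-r^2 .
\]
Thus $v(0)+r^2\le v(y)+r$ for all $y\in\partial B_r$, and the function
\[
x\mapsto v(x)+\sqrt{|x|^2+r^4}
\]
is smaller at $0$ than anywhere on $\partial B_r$. It therefore has a local minimum in $B_r$. The added term is smooth with slope less than $1<f$, which contradicts $|\nabla v|\ge f$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
Add the same constant to $u$ and $v$ so that $v\ge0$, and let $\lambda>1$. Suppose that $u-\lambda v$ is positive somewhere. It is upper semicontinuous and at most $u-v$, so by the boundary hypothesis it attains a positive maximum at some $z\in\Omega$. Since $|\nabla(\lambda v)|\ge\lambda f$, Proposition \ref{prop:touch} gives $\lambda f(z)\le f(z)$. Then $f(z)=0$, so $u(z)\le v(z)\le\lambda v(z)$, a contradiction. Hence $u\le\lambda v$ for every $\lambda>1$, and so $u\le v$.
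\end{proof}

Beyond the definitions, the two proofs use only that a semicontinuous function attains its maximum or minimum on a compact set. As usual, comparison identifies the path formula with the solution of the equation. The standard verification is in the appendix.

\begin{proposition}\label{prop:equiv}
Suppose that $\phi(\rho)>0$ in $\Omega$. If $\Omega=\R^d$, suppose also that $D_{eik}(x,\rho)\to0$ as $|x|\to\infty$. Then $D_{eik}(\cdot,\rho)$ is the only viscosity solution of $|\nabla u|=\phi(\rho)$ that tends to zero as $x\to\partial\Omega$.
\end{proposition}

\subsection{Isometric robustness}\label{sec:robust}

Fix $0<\e<1$. By an \emph{$\e$-isometry} we mean an invertible $C^1$ map $\Phi:\R^d\to\R^d$ with $\|D\Phi(x)-I\|\le\e$ in operator norm for all $x$. The singular values of $D\Phi$ then lie in $[1-\e,1+\e]$, so $\Phi$ is a diffeomorphism. The push-forward density has support $\overline{\Phi(\Omega)}$ and is given by
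\begin{equation}\label{eq:push}
(\Phi_\sharp\rho)(\Phi(x))=\frac{\rho(x)}{|\det D\Phi(x)|}.
\end{equation}
The proof of \eqref{eq:printed} in \cite{MM} uses \eqref{eq:push} without the denominator, and the conclusion does not survive its restoration.

\begin{example}\label{ex:gauss}
Let $\rho$ be the standard Gaussian on $\R^2$, let $\phi(s)=s$, and let $\Phi(x)=(1-\e)x$. Rays from the origin are optimal, so $D_{eik}(0,\rho)=1/(2\sqrt{2\pi})$. The map multiplies densities by $(1-\e)^{-2}$ and lengths by $1-\e$. It therefore multiplies the depth by $(1-\e)^{-1}>1+\e$, contrary to \eqref{eq:printed}. The scaling law \cite[Proposition 2.4]{MM} gives the same factor.
\end{example}

The correct constants are determined by a scalar inequality.

\begin{proposition}[Sharp robustness]\label{prop:robust}
For constants $0<c\le C<\infty$, the following are equivalent.
\begin{enumerate}[(i)]
\item For every density $\rho$ as in Section \ref{sec:model}, every $\e$-isometry $\Phi$ and every $x\in\R^d$,
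\[
c\,D_{eik}(x,\rho)\le D_{eik}(\Phi(x),\Phi_\sharp\rho)\le C\,D_{eik}(x,\rho).
\]
\item For every $s>0$ and all $\sigma_1,\dots,\sigma_d\in[1-\e,1+\e]$,
\[
c\,\phi(s)\le\sigma_1\,\phi\Big(\frac{s}{\sigma_1\cdots\sigma_d}\Big)\le C\,\phi(s).
\]
\end{enumerate}
Moreover, for every $\phi$, the estimate \eqref{eq:printed} holds if $\Phi$ preserves volume, or if $\Phi_\sharp\rho$ is replaced by the function $\rho\circ\Phi^{-1}$.
\end{proposition}

\begin{proof}
Both $\Phi$ and $\Phi^{-1}$ are locally Lipschitz and map compact sets to compact sets. Hence $\gamma\mapsto\Phi\circ\gamma$ is a bijection between the admissible curves for $(x,\rho)$ and for $(\Phi(x),\Phi_\sharp\rho)$. By \eqref{eq:push}, the cost of $\Phi\circ\gamma$ is
\[
\int\phi\Big(\frac{\rho(\gamma)}{|\det D\Phi(\gamma)|}\Big)\,|D\Phi(\gamma)\dot\gamma|\,dt .
\]
Apply (ii) to the singular values of $D\Phi(\gamma)$, taking for $\sigma_1$ first the smallest and then the largest. The integrand lies between $c$ and $C$ times $\phi(\rho(\gamma))|\dot\gamma|$, and taking infima gives (i). In the two cases of the last assertion the determinant is absent, so the factors are $1\pm\e$.

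Conversely, apply (i) at $x=0$ to $\Phi=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ and the uniform density on a box $(-h,h)\times(-L,L)^{d-1}$ of volume $1/s$. If $d\ge2$, choose it with $(1+\e)h\le(1-\e)L$. The distances from $0$ to the boundaries of the box and of its image are $h$ and $\sigma_1h$. The two depths are thus $h\phi(s)$ and $\sigma_1h\,\phi(s/(\sigma_1\cdots\sigma_d))$, which gives (ii).
\end{proof}

\begin{example}\label{ex:power}
For $\phi(s)=s^\alpha$, the best constants are the extreme values of $\sigma_1^{1-\alpha}(\sigma_2\cdots\sigma_d)^{-\alpha}$:
\[
\begin{array}{lll}
c=\dfrac{(1-\e)^{1-\alpha}}{(1+\e)^{\alpha(d-1)}},\qquad&
C=\dfrac{(1+\e)^{1-\alpha}}{(1-\e)^{\alpha(d-1)}}\qquad&\text{if }0<\alpha\le1,\\[3ex]
c=(1+\e)^{1-\alpha d},&C=(1-\e)^{1-\alpha d}&\text{if }\alpha\ge1.
\end{array}
\]
The unnormalized depth can therefore grow by the factor $(1-\e)^{1-d}$, which is exponential in the dimension. For the normalized depth,
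\[
C=\frac1c=\Big(\frac{1+\e}{1-\e}\Big)^{1-1/d}\le\frac{1+\e}{1-\e}.
\]
So the robustness announced in \cite{MM} does hold for the normalized depth, uniformly in $d$, with $\e$ replaced by $2\e/(1-\e)$.
\end{example}

No other choice of weight rescues the printed constants.

\begin{proposition}\label{prop:never}
Let $d\ge2$ and $0<\e<1$. Unless $\phi\equiv0$, the estimate \eqref{eq:printed} fails for some density and some $\e$-isometry.
\end{proposition}

\begin{proof}
Otherwise (ii) holds with $C=1+\e$. The choice $\sigma=(1+\e,1-\e,1,\dots,1)$ gives $\phi(s)\le\phi((1-\e^2)s)$ for all $s>0$. Iterating and using continuity, we get $\phi(s)\le\phi(0)=0$.
\end{proof}

\subsection{Summary of properties}

\begin{itemize}
\item \textbf{Comparison:} One local argument with two cones (Proposition \ref{prop:touch}) proves comparison on bounded domains and on $\R^d$ (Proposition \ref{prop:comp}). A condition at the zeros of the density cannot be avoided (Example \ref{ex:zero}).
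\item \textbf{Robustness:} The constants $1\pm\e$ are valid for volume preserving $\e$-isometries, and fail for general ones when $d\ge2$ (Proposition \ref{prop:never}). The optimal constants are given by Proposition \ref{prop:robust}.
\item \textbf{Dimension:} The worst distortion is bounded in $d$ for the normalized depth and exponential in $d$ for the unnormalized depth (Example \ref{ex:power}).
\end{itemize}

\appendix
\section{The depth as a viscosity solution}

\begin{proof}[Proof of Proposition \ref{prop:equiv}]
This is the usual dynamic programming argument \cite{BCD}. Write $f=\phi(\rho)$ and $w=D_{eik}(\cdot,\rho)$. If $\Omega$ is bounded, then $0\le w\le(\max f)\operatorname{dist}(\cdot,\partial\Omega)$. If $\Omega=\R^d$, then $w$ is finite far from the origin, and hence everywhere. In both cases $w$ is finite and tends to zero as $x\to\partial\Omega$.

Let $B=\overline{B_t(x)}\subset\Omega$. Attaching a segment to an admissible curve shows that $|w(x)-w(y)|\le|x-y|\max_Bf$ for $y\in B$, so $w$ is continuous. Also, every curve in $\mathcal U_x$ pays at least $t\min_Bf$ before it first reaches $\partial B$. Hence
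\[
\min_Bf\le\max_{y\in\partial B}\frac{w(x)-w(y)}{t}\le\max_Bf,
\]
and the middle term tends to $f(x)$ as $t\to0$. For a smooth $\varphi$, the same expression tends to $|\nabla\varphi(x)|$. If $w-\varphi$ has a local maximum at $x$, then $\varphi(x)-\varphi(y)\le w(x)-w(y)$ for $y$ near $x$, so $|\nabla\varphi(x)|\le f(x)$. At a local minimum both inequalities are reversed. Thus $w$ is a viscosity solution. Uniqueness follows by applying Proposition \ref{prop:comp} in both orders.
\end{proof}

\end{document}
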